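# The limits of robust minimum distance estimation for independent non-homogeneous observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** With independent non-homogeneous data, a minimum distance estimator minimizes a criterion computed from the observations and the densities that a candidate assigns to them. We allow any such criterion, provided that it does not depend on the other candidates. For every dominated family of response distributions, we determine the smallest asymptotic error, in average total variation, that can be guaranteed over all finite models of subexponential size when a fraction $\epsilon$ of the responses is replaced. This minimax bias is given by a coupling formula and is attained by averaging one bounded loss. For every location-scale family in which both parameters may vary freely with the observation, it equals 1, the largest possible value, for all $\epsilon>0$. By contrast, estimators that compare candidates with each other achieve $2\epsilon$. For responses with $m$ categories and $\epsilon=\lambda/\ln m$, the minimax bias converges to the largest total variation distance compatible with Kullback-Leibler divergence $\lambda$. For categorical and Poisson responses, and for normal responses with a bounded range of scales, a density power divergence with suitable exponent and dominating measure is optimal within an absolute constant.

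**AMS 2000 subject classifications:** Primary 62F35; secondary 62C20.

**Keywords and phrases:** Minimum distance, density power divergence, minimax bias, non-homogeneous observations.

## 1. Introduction

Much of the appeal of minimum distance estimation comes from one principle. For identically distributed data, the model element closest to the sample, in a suitable distance, is automatically robust (Donoho and Liu 1988 [7]). In regression, however, each observation has its own distribution and each distribution is observed once. It is then unclear what the distance between the data and a candidate should be.

Ghosh and Basu (2013) [9] proposed a general answer: average the density power divergence of Basu et al. (1998) [3] over the observations. Lower bounds for the breakdown point of this estimator are given by Jana et al. (2025) [11]. For identically distributed data, Roy et al. (2026) [16] find the best member of a large parametric class of divergences. Such results leave three questions open. Is averaging the best way to combine the observations? Which divergence is the most robust? Does any distance carry automatic robustness over to non-homogeneous data?

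We answer these questions in the worst case over finite models, with contaminated responses and with error measured in average total variation.

Averaging loses nothing. The minimax bias over all criteria is the value of an explicit coupling problem, and an average of one loss attains it. The density power divergence, suitably tuned, is within a constant factor of this bound for several standard response families.

The answer to the third question is negative. If locations and scales may vary freely, then for every criterion there is a model in which an arbitrarily small fraction of outliers produces almost the largest possible error. The same holds for every rule that chooses between two heteroscedastic linear regressions by scoring each separately. Since robust estimators exist in all finite models, the failure belongs to the minimum distance principle itself.

Section 2 defines the class of estimators and Section 3 gives the minimax theorem. Section 4 characterizes the response families for which the bias vanishes with the contamination. Section 5 treats location-scale models. Section 6 gives sharp results for particular families and discusses related work, and Section 7 concludes. The proofs are in the Appendix.

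## 2. Minimum distance estimators for independent non-homogeneous observations

Let $\mu$ be a $\sigma$-finite Borel measure on a Polish space $\mathcal Y$. Measurability refers to the completions of $\mu$ and its products. Let $\mathcal F$ be a family of $\mu$-densities, the *response family*.

A *candidate* is a vector $\mathbf f=(f_1,\dots,f_n)\in\mathcal F^n$, and a *model* $\mathcal M$ is a set of candidates. In the set-up of [9], $\mathcal M$ consists of the vectors $(f_i(\cdot;\theta))_{i\le n}$. We measure error by

$$
d(f,h)=\frac12\int|f-h|\,d\mu,\qquad \bar d(\mathbf f,\mathbf h)=\frac1n\sum_{i=1}^n d(f_i,h_i).
$$

An error near 1 means that almost every fitted distribution is almost singular to the true one.

The clean observations $X_i\sim f_i$ are independent, with $\mathbf f\in\mathcal M$. An *$\epsilon$-corrupted sample* is any $\mathbf Y\in\mathcal Y^n$ that differs from $\mathbf X$ in at most $\epsilon n$ coordinates. For a finite model and $0<\delta<1$ we write

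$$
r_n=\left\{\frac{\ln(|\mathcal M|/\delta)}{2n}\right\}^{1/2}.
$$

**Definition 2.1.** A *criterion* is a function $\Delta:\mathcal F^n\times\mathcal Y^n\to[-\infty,\infty]$ that is measurable in its second argument. A *minimum distance estimate* is any minimizer $\hat{\mathbf f}$ of $\Delta(\cdot,\mathbf Y)$ over $\mathcal M$.

The criterion may depend on $n$, $\epsilon$ and $\mathcal F$. It need not be additive, symmetric or continuous. The only restriction is that it does not depend on $\mathcal M$.

The definition covers likelihood, trimmed likelihood, least median of squares, least trimmed squares and S-estimation. It covers any distance, with or without smoothing, between the probability integral transforms and the uniform law. It also covers the averages

$$
\Delta(\mathbf h,\mathbf Y)=\frac1n\sum_{i=1}^nV(h_i,Y_i).\tag{2.1}
$$

The minimum density power divergence (DPD) estimator corresponds to

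$$
V(h,y)=\int h^{1+\alpha}d\mu-\Big(1+\frac1\alpha\Big)h(y)^\alpha .\tag{2.2}
$$

## 3. The minimax bias

Let $F,F'$ be random elements of $\mathcal F$ taking finitely many values. Let $Y$ have conditional density $G$ given $(F,F')$. We call $(F,F',Y)$ an *$\epsilon$-decoy* if

- **(D1)** $(F,Y)$ and $(F',Y)$ have the same distribution;
- **(D2)** $E\,d(G,F)\le\epsilon$.

Think of $F$ as the true density of a randomly chosen observation, and of $F'$ as the density assigned to it by a rival. By (D2) the first candidate is correct up to contamination. By (D1) the two candidates have identical records when each is examined alone. Define

$$
B(\epsilon)=\sup\{E\,d(F,F'):(F,F',Y)\text{ is an }\epsilon\text{-decoy}\}.\tag{3.1}
$$

**Theorem 3.1.** *Let $\mathcal F$ be any response family and let $0<\epsilon<1$.*

*(i) There is a loss $V$, depending only on $\mathcal F$ and $\epsilon$, with $|V|\le B(\epsilon)/\epsilon$ and the following property. For every $n$, every finite model and every true $\mathbf f\in\mathcal M$, with probability at least $1-\delta$, all minimizers of (2.1) at all $\epsilon$-corrupted samples satisfy*

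$$
\bar d(\mathbf f,\hat{\mathbf f})\le B(\epsilon)\,(1+r_n/\epsilon).
$$

*(ii) Let $b<B(\epsilon)$. There are $\kappa>0$ and $n_0$ such that the following holds for every $n\ge n_0$ and every criterion $\Delta$. There is a model $\{\mathbf f,\mathbf f'\}$ with $\bar d(\mathbf f,\mathbf f')>b$ in which, with probability at least $1-e^{-\kappa n}$ under $\mathbf f$, some $\epsilon$-corrupted sample satisfies*

$$
\Delta(\mathbf f',\mathbf Y)\le\Delta(\mathbf f,\mathbf Y).
$$

Thus $B(\epsilon)$ is the minimax bias of minimum distance estimation over models with $\ln|\mathcal M|=o(n)$. Trimming, smoothing and non-additive combinations cannot improve on the best average. The optimal loss comes from a separation argument, and we do not claim that it is a proper scoring rule.

**Remark 3.1.** [Parametric models] Suppose that $\theta\mapsto f_i(\cdot;\theta)$ is Lipschitz for $d$, uniformly in $i$ and $n$, on a bounded subset of $\mathbb R^p$. Choose a grid of $n^{O(p)}$ points that approximates all the densities within $n^{-2}$. The clean sample can be coupled to equal a sample from a grid point, except with probability $1/n$. Part (i) therefore gives asymptotic error at most $B(\epsilon)$ for the minimizer over the grid.

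**Remark 3.2.** [Independence of irrelevant alternatives] Let $T(\mathcal M,\mathbf Y)\in\mathcal M$ be any measurable estimator, defined for all finite models, whose choice is unchanged when candidates that it did not choose are deleted. Rank a finite set of candidates by repeatedly applying $T$ and deleting the winner. On every subset, $T$ then chooses the highest ranked member. The proof of (ii) uses only one finite set of candidates, so (ii) applies to $T$. In particular, it applies to every tie-breaking order that does not depend on the model.

## 4. When does the bias vanish with the contamination?

An *$(L,\eta)$-chain* consists of

- a random element $X$ of $\mathcal Y$ and $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_L$, given which $X$ has conditional densities $\pi_0,\dots,\pi_L$;
- $\mathcal G_t$-measurable elements $F_t$ of $\mathcal F$, taking finitely many values, with $E\,d(\pi_t,F_t)\le\eta$ for every $t$.

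It describes successively better informed predictions of one observation, all close to the response family. Its *speed* is $L^{-1}\sum_{t=1}^LE\,d(F_t,F_{t-1})$. Let $S(L,\eta)$ be the supremum of the speeds of all $(L,\eta)$-chains.

**Theorem 4.1.** *For every response family, every $L\ge1$ and all $\eta,\epsilon\ge0$,*

$$
\frac{L}{L+1}\,S(L,\eta)\le B\Big(\eta+\frac1{L+1}\Big),\qquad B(\epsilon)\le S(L,2L\epsilon).\tag{4.1}
$$

*Consequently $\lim_{\epsilon\downarrow0}B(\epsilon)=\inf_{L\ge1,\,\eta>0}S(L,\eta)$.*

The first inequality has a simple mechanism. Spread the observations evenly over the levels $0,\dots,L$ of a chain. At the levels $t\ge1$, the truth is $F_t$ and the rival uses the less informed $F_{t-1}$. At level 0 the rival uses $F_L$, and the responses are corrupted to agree with it. Both candidates then use every level equally often and appear correct at each. The second inequality shows that chains are the only obstruction to a vanishing bias.

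Even when the bias vanishes, it cannot do so linearly in a smooth family.

**Theorem 4.2.** *Suppose that $\mathcal F$ contains a curve $(f_s)_{0\le s\le1}$, twice continuously differentiable in $L^1(\mu)$, with $f_0\ne f_1$. Then $B(\epsilon)\ge c_0\sqrt\epsilon$ for $0<\epsilon<1$, where $c_0>0$ depends only on the curve.*

## 5. Breakdown in location-scale type models

Let $\varphi$ be any Lebesgue density on the line, and put $\varphi_{a,s}(y)=s^{-1}\varphi((y-a)/s)$. The breakdown result of Ghosh and Basu [9, Section 5] holds the scale fixed. We allow it to vary with the observation.

**Theorem 5.1.** *For $\mathcal F=\{\varphi_{a,s}:a\in\mathbb R,\ s>0\}$ we have $B(\epsilon)=1$ for every $\epsilon>0$.*

Non-homogeneity is essential here. For identically distributed normal data, the minimum Kolmogorov distance estimator has asymptotic error at most $4\epsilon$, because two distinct normal densities cross at most twice.

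The theorem extends to the choice between two linear regressions with free coefficients.

**Corollary 5.2.** *Let $0<\epsilon,\delta<1$. There are $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$ and every score $C(\mathbf x,\mathbf z,\mathbf y)$ that is measurable in $\mathbf y$. There are real covariates $(x_i,z_i)$ and $(x_i',z_i')$ such that, when $X_i=x_i+e^{z_i}\xi_i$ with independent errors $\xi_i\sim\varphi$:*

*(i) every candidate whose $i$-th density is a function of $(x_i',z_i')$ alone has error at least $1-\delta$;*

*(ii) with probability at least $1-e^{-\kappa n}$, some $\epsilon$-corrupted sample satisfies $C(\mathbf x',\mathbf z',\mathbf Y)\le C(\mathbf x,\mathbf z,\mathbf Y)$.*

Part (i) includes every regression with location $\beta_0+\beta_1x_i'$ and log scale $\gamma_0+\gamma_1z_i'$. The score may be any function of a regression's own covariates and the responses, such as an information criterion, a marginal likelihood or the cross-validated error of a robust fit. No such score reliably prefers the correct regression to one that is wrong at almost every observation.

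## 6. Application: Categorical, normal and Poisson responses

### 6.1. The exact law for many categories

Let $B_m$ be the function (3.1) for the family of all distributions on $m$ points. Put

$$
\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q},
$$

$$
\tau(\lambda)=\sup\{p-q:0<q\le p<1,\ \mathrm{kl}(p,q)\le\lambda\}.
$$

The function $\tau$ is concave and continuous, and increases from 0 to 1. Grouping the sample space into two cells gives $d(f,h)\le\tau(\mathrm{KL}(f\|h))$, where KL is the Kullback-Leibler divergence. This is the optimal form of Pinsker's inequality (Fedotov et al. 2003 [8]).

**Theorem 6.1.** *Fix $\lambda>0$ and let $\epsilon_m=\lambda/\ln m$.*

*(i) $B_m(\epsilon_m)\to\tau(\lambda)$ as $m\to\infty$.*

*(ii) For $0<\epsilon<1$, use the smoothed likelihood $V(h,y)=-\ln\{(1-\epsilon)h(y)+\epsilon/m\}$. In every finite model, with probability at least $1-\delta$, all minimizers at all $\epsilon$-corrupted samples satisfy*

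$$
\bar d(\mathbf f,\hat{\mathbf f})\le\tau\Big((\epsilon+r_n)\ln\frac m{\epsilon^2}+\ln\frac{1+\epsilon}{1-\epsilon}\Big)+2\epsilon.\tag{6.1}
$$

*(iii) Let $b<\tau(\lambda)$, let $m$ be sufficiently large, and let $n$ be sufficiently large given $m$. For every criterion there are a model with $\ln|\mathcal M|\le n^{2/3}$, a true $\mathbf f\in\mathcal M$ and distributions $k_i$ with the following property. For independent observations*

$$
Y_i\sim(1-\epsilon_m)f_i+\epsilon_mk_i,\tag{6.2}
$$

*some minimizer has error greater than $b$, with probability at least $1-3/n$.*

The contamination (6.2) is of the gross-error form used in [9]. Under it, (6.1) holds with $r_n$ replaced by $2r_n$ and probability at least $1-2\delta$, by Hoeffding's inequality for the number of outliers. The limit $\tau(\lambda)$ is therefore the same for both kinds of contamination, and in this limit no criterion is more robust than smoothed maximum likelihood.

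Since $\tau(\lambda)\to1$, part (iii) also shows that no criterion withstands any fixed gross-error rate uniformly over all discrete models.

### 6.2. Optimality of the density power divergence

For $0<\alpha\le1$ put

$$
K_\alpha=\sup_{f\in\mathcal F,\,y}f(y)^\alpha\ \cdot\sup_{f,f'\in\mathcal F,\ 0\le s\le1}\int\{sf+(1-s)f'\}^{1-\alpha}d\mu .
$$

**Theorem 6.2.** *Let $0<\epsilon<1$.*

*(i) Suppose that $K_\alpha<\infty$. In every finite model, with probability at least $1-\delta$, all minimum DPD estimates at all $\epsilon$-corrupted samples satisfy*

$$
\bar d(\mathbf f,\hat{\mathbf f})\le\{K_\alpha(\epsilon+r_n)/\alpha\}^{1/2}.
$$

*(ii) For each family in Table 1, $B(\epsilon)$ lies between two absolute constant multiples of the stated order. The minimum DPD estimator with the stated $\alpha$ and $\mu$ attains this order as $r_n\to0$.*

TABLE 1. *The minimax bias and a divergence that attains its order*

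| Responses | Order of $B(\epsilon)$ | $\alpha$ | $\mu$ |
|---|---|---|---|
| $m\ge2$ categories | $\min\{1,\sqrt{\epsilon\ln m}\}$ | $\min\{1,1/\ln m\}$ | counting |
| $N(a,s^2)$, $a\in\mathbb R$, $1\le s\le e^R$ | $\min\{1,\sqrt{\epsilon(1+R)}\}$ | $1/(2+R)$ | Lebesgue |
| Poisson, all means | $\sqrt\epsilon$ | $1/2$ | mass $(1+y)^{-1/2}$ at $y$ |

The tuning in the table does not depend on $\epsilon$. It becomes smaller as the response family becomes richer.

### 6.3. Comparison with other methods

Estimators that use the model in their criterion escape these bounds. Following Yatracos (1985) [18], put $A_i^{\mathbf g\mathbf h}=\{g_i>h_i\}$ for $\mathbf g,\mathbf h\in\mathcal M$, and minimize

$$
D(\mathbf u)=\max_{\mathbf g,\mathbf h\in\mathcal M}\Big|\frac1n\sum_i\Big(1\{Y_i\in A_i^{\mathbf g\mathbf h}\}-\int_{A_i^{\mathbf g\mathbf h}}u_i\,d\mu\Big)\Big| .
$$

Then $\bar d(\mathbf f,\hat{\mathbf f})\le D(\mathbf f)+D(\hat{\mathbf f})\le2D(\mathbf f)$. By Hoeffding's inequality this is at most $2\epsilon+o_P(1)$ when $\ln|\mathcal M|=o(n)$, for every response family. The $\rho$-estimators of Baraud et al. (2017) [2] and the $\ell$-estimators of Baraud (2021) [1] also compare candidates with each other. Theorem 5.1 and Remark 3.2 show that a generally robust estimator must let other candidates influence its preferences.

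The closest precursor is Yohai and Zamar (1993) [19]. For linear regression with elliptical carriers, they find the minimax bias among residual admissible estimates, a class defined by monotonicity in the residual distribution. In [20] they show that these estimates have bias of order $\sqrt\epsilon$. Our results need no monotonicity or linear structure, but they concern the worst model rather than a given design.

Błasiok et al. (2023) [4] find a square-root barrier for calibration measures that see only predictions and binary outcomes. Bolin and Wallin (2023) [5] ask for a proper score that protects against outliers on each observation's own scale. Theorem 5.1 rules this out in the uniform sense studied here.

Several tools come from elsewhere. Constraints like (D1) occur in mismatched decoding (Csiszár and Narayan 1995 [6]), and Theorem 6.1 uses Shannon's random coding. The cyclic argument in Lemma A.3 is that of the voting paradox (Usiskin 1964 [17]). The link between martingales and convex functions goes back to Pisier (1975) [15], and the growth $\sqrt{L\ln m}$ of the variation of posterior probabilities is studied by Neyman (2013) [14]. The exponent $1+1/\ln m$ is familiar from Nemirovski and Yudin (1983) [13].

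## 7. Concluding remarks

In the worst case, averaging a loss over non-homogeneous observations is the best that a minimum distance method can do, and the density power divergence is close to the best loss for the families of Table 1. Yet no criterion is robust for all non-homogeneous models.

The lower bounds concern unfavourable models. They do not assert failure within each single linear regression, and they do not cover criteria that use a design matrix common to all the candidates. Theorem 5.1 requires widely varying scales, to the extent quantified in Table 1 for normal errors. It is proved for replacement of responses, while the gross-error result is proved for large discrete families. Efficiency has not been considered.

## Appendix A: Proofs of the results

### A.1. Proof of Theorem 3.1

We use the bounded differences inequality (McDiarmid 1989 [12]). Let $H$ be a measurable function of $n$ independent variables that changes by at most $\omega$ when one variable is changed. Then

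$$
P\{\pm(H-EH)\ge s\}\le \exp\{-2s^2/(n\omega^2)\}\qquad(s\ge0).\tag{A.1}
$$

Taking $s=EH$ shows that the Hamming distance $H$ to a compact set of probability at least $a$ satisfies

$$
EH\le\{(n/2)\ln(1/a)\}^{1/2}.\tag{A.2}
$$

**Lemma A.1.** *The function $B$ is nondecreasing and concave, hence continuous on $(0,\infty)$. For $0<\epsilon<1$ there are $c,\omega\ge0$ with $c+\omega\epsilon=B(\epsilon)$, and functions $V_f$ with $|V_f|\le c+\omega$, such that*

$$
d(f,f')\le c+\omega\,d(g,f)+\int(V_{f'}-V_f)\,g\,d\mu\tag{A.3}
$$

*for all $f,f'\in\mathcal F$ and all densities $g$. Moreover, the infimum of each $V_{f'}-V_f$ equals its essential infimum.*

*Proof.* Consider the cone of arrays $q=(q_{ff'})_{f,f'\in\mathcal F}$ of nonnegative integrable functions, with finitely many nonzero entries. Write $m_{ff'}=\int q_{ff'}d\mu$ and put

$$
|q|=\sum m_{ff'},\qquad \mathsf C(q)=\frac12\sum\|q_{ff'}-m_{ff'}f\|_1,
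$$

$$
\mathsf D(q)=\sum m_{ff'}\,d(f,f'),\qquad I(q)_f=\sum_{f'}(q_{ff'}-q_{f'f}).
$$

The joint densities of $\epsilon$-decoys are exactly the arrays with $|q|=1$, $I(q)=0$ and $\mathsf C(q)\le\epsilon$. For these, $E\,d(F,F')=\mathsf D(q)$. The map $\mathsf C$ is convex and the other three are linear, so $B$ is concave. It is clearly nondecreasing.

Let $\omega\ge0$ be a supergradient of $B$ at $\epsilon$, and put $c=B(\epsilon)-\omega\epsilon\ge B(0)\ge0$. The functional

$$
\Psi(q)=c|q|+\omega\,\mathsf C(q)-\mathsf D(q)
$$

is subadditive and positively homogeneous. It is nonnegative when $I(q)=0$, because for $|q|=1$ we then have $\mathsf D(q)\le B(\mathsf C(q))\le c+\omega\,\mathsf C(q)$.

Let $U$ be the vector space of finitely supported families $u=(u_f)$ in $L^1(\mu)$ with $\sum_fu_f=0$. Define

$$
\psi(u)=\inf\{\Psi(q):I(q)=u\}.
$$

Fix $f_0\in\mathcal F$. The array with $q_{ff_0}=u_f^+$ and $q_{f_0f}=u_f^-$ for $f\ne f_0$ has $I(q)=u$. Since $\mathsf C(q)\le|q|$, this gives

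$$
\psi(u)\le(c+\omega)\sum_{f\ne f_0}\|u_f\|_1.\tag{A.4}
$$

If $I(q)=u$ and $I(q')=-u$, then $\Psi(q)+\Psi(q')\ge\Psi(q+q')\ge0$. Hence $\psi$ is finite, and it is sublinear.

The Hahn-Banach theorem gives a linear functional $\Lambda\le\psi$ on $U$. By (A.4) it has the form $\Lambda(u)=\sum_f\int V_fu_f\,d\mu$, with $V_{f_0}=0$ and $\|V_f\|_\infty\le c+\omega$. Applying $\Lambda(I(q))\le\Psi(q)$ to the array whose only entry is $q_{ff'}=g$ yields (A.3).

Finally, for a complete $\sigma$-finite measure one can select bounded versions of all elements of $L^\infty$ by a positive linear map that preserves constants. This is the lifting theorem [10]. These versions satisfy the pointwise assertions. □

**Lemma A.2.** *Let $V$ be a real-valued loss. Suppose that for all $f,f'\in\mathcal F$ there is a measurable function $W_{ff'}\le V(f',\cdot)-V(f,\cdot)$ with values in an interval of length $\omega$. In a finite model, with probability at least $1-\delta$, all minimizers of (2.1) at all $\epsilon$-corrupted samples satisfy*

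$$
\frac1n\sum_i\int W_{f_i\hat f_i}\,f_i\,d\mu\le\omega(\epsilon+r_n).
$$

*Proof.* By (A.1) and a union bound, with probability at least $1-\delta$,

$$
\sum_iW_{f_ih_i}(X_i)\ge\sum_i\int W_{f_ih_i}f_i\,d\mu-\omega nr_n\qquad\text{for all }\mathbf h\in\mathcal M.
$$

Corruption changes the left side by at most $\omega\epsilon n$. For a minimizer, $\sum_iW_{f_i\hat f_i}(Y_i)\le0$. □

*Proof of part (i).* Take $V(f,y)=V_f(y)$ from Lemma A.1, and note that $c+\omega\le B(\epsilon)/\epsilon$. Given $f,f'$, put

$$
w=V_{f'}-V_f,\qquad a=\inf w,\qquad W_{ff'}=\min(w,a+\omega).
$$

For $\eta>0$, form $g$ from $f$ by moving all the mass on $\{w>a+\omega\}$ to the set $\{w<a+\eta\}$, which has positive measure. If the moved mass is $t$, then $d(g,f)\le t$, and (A.3) gives

$$
d(f,f')\le c+\omega t+\int_{w\le a+\omega}wf\,d\mu+t(a+\eta)=c+\int W_{ff'}f\,d\mu+t\eta .
$$

Let $\eta\downarrow0$ and apply Lemma A.2. The error is at most $c+\omega(\epsilon+r_n)\le B(\epsilon)(1+r_n/\epsilon)$. □

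**Lemma A.3.** *Let $(F,F',Y)$ satisfy (D1), with $F$ taking values in a set $\mathcal F_0$ of size $k$. Let $(\mathbf F,\mathbf F',\mathbf Y)$ consist of $n\ge2$ independent copies, and let $\Delta$ be any criterion.*

*(a) $P\{\Delta(\mathbf F',\mathbf Y)\le\Delta(\mathbf F,\mathbf Y)\}\ge1/k!$.*

*(b) With probability at least $1-2/n$, some $\mathbf h\in\mathcal F_0^n$ within Hamming distance $\sqrt{2n\ln n}$ of $\mathbf F'$ satisfies $\Delta(\mathbf h,\mathbf Y)\le\Delta(\mathbf F,\mathbf Y)$.*

*Proof.* (a) Given $Y=y$, the law of $(F,F')$ has equal marginals. It is therefore a circulation on the complete directed graph on $\mathcal F_0$, with loops allowed.

Go once through the list of simple directed cycles, subtracting from the circulation the largest possible multiple of each. The remainder is a circulation whose support contains no cycle, so it is zero. This represents the conditional law, measurably in $y$, as a mixture of uniform distributions on the edges of cycles.

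Given $Y$, draw a cycle from this mixture and a uniform starting vertex, and walk around the cycle. This produces $F^{(0)},F^{(1)},\dots$ with $F^{(k!)}=F^{(0)}$, and each $(F^{(s)},F^{(s+1)},Y)$ has the law of $(F,F',Y)$. For $n$ independent copies, the $k!$ events

$$
\Delta(\mathbf F^{(s+1)},\mathbf Y)\le\Delta(\mathbf F^{(s)},\mathbf Y),\qquad 0\le s<k!,
$$

have the same probability, and at least one of them must occur.

(b) Given $\mathbf Y=\mathbf y$, the vectors $\mathbf F$ and $\mathbf F'$ have the same product law $\nu$. Let $t$ be the smallest value for which $A=\{\mathbf h:\Delta(\mathbf h,\mathbf y)\le t\}$ has $\nu(A)\ge1/n$. Then $\Delta(\mathbf F,\mathbf y)<t$ has conditional probability less than $1/n$. By (A.1) and (A.2), the distance from $\mathbf F'$ to $A$ exceeds $\sqrt{2n\ln n}$ with conditional probability at most $1/n$. □

*Proof of part (ii).* By continuity of $B$, there is an $\epsilon'$-decoy with $\epsilon'<\epsilon$ and $E\,d(F,F')>b$. Fix $\eta>0$ smaller than both $(\epsilon-\epsilon')/2$ and $E\,d(F,F')-b$.

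Call $(\mathbf f,\mathbf f')$ *typical* if the empirical distribution of the pairs $(f_i,f_i')$ is within total variation $\eta$ of the law of $(F,F')$. Let $g_i$ be the value of $G$ at $(f_i,f_i')$. A typical pair satisfies

$$
\bar d(\mathbf f,\mathbf f')>b,\qquad \bar d(\mathbf g,\mathbf f)\le\epsilon'+\eta.
$$

The probability that $(\mathbf F,\mathbf F')$ is typical tends to 1 and does not depend on $\Delta$. By Lemma A.3(a), for large $n$ there is therefore a typical pair for which the set $\{\mathbf y:\Delta(\mathbf f',\mathbf y)\le\Delta(\mathbf f,\mathbf y)\}$ has probability at least $1/(2k!)$ under $\prod g_i$.

Choose a compact subset of this set with probability at least $1/(3k!)$, and let $H$ be the Hamming distance to it. Couple $f_i$ and $g_i$ maximally for each $i$. Then (A.2) gives

$$
E_{\mathbf f}H\le(\epsilon'+\eta)n+\{(n/2)\ln(3k!)\}^{1/2}.
$$

By (A.1), $P_{\mathbf f}(H>\epsilon n)\le e^{-\kappa n}$ for large $n$, with $\kappa>0$ independent of $\Delta$. On $\{H\le\epsilon n\}$ the required corrupted sample exists. □

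### A.2. Proof of Theorem 4.1

Given a chain, let $T$ be independent of it and uniform on $\{0,\dots,L\}$. Put

$$
F=F_T,\qquad F'=F_{T-1},\qquad Y=X,\qquad\text{where }F_{-1}=F_L.\tag{A.5}
$$

Condition (D1) holds because $T-1$ is uniform modulo $L+1$. To check (D2), condition on $T$, and also on $\mathcal G_T$ if $T\ge1$ or on $\mathcal G_L$ if $T=0$. This determines $F$ and $F'$. When $T\ge1$ the conditional density of $Y$ is $\pi_T$. Jensen's inequality gives $E\,d(G,F)\le\eta+1/(L+1)$. Also, $E\,d(F,F')$ is at least $L/(L+1)$ times the speed. This proves the first inequality.

Conversely, take an $\epsilon$-decoy. By (D1), (D2) and Jensen's inequality,

$$
E\,d(E[G|F'],F')=E\,d(E[G|F],F)\le\epsilon,\qquad E\,d(E[F|F'],E[G|F'])\le\epsilon .
$$

Hence $E\,d(E[F|F'],F')\le2\epsilon$.

Since $F$ and $F'$ have the same law, there is a stationary Markov chain $F_0,\dots,F_L$ in which each $(F_t,F_{t-1})$ is distributed as $(F,F')$. Given this Markov chain, draw $X$ from $F_L$, and let $\mathcal G_t=\sigma(F_0,\dots,F_t)$. Then $\pi_t=E[F_L|\mathcal G_t]$, and

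$$
E\,d(\pi_t,F_t)\le\sum_{s=t+1}^LE\,d(E[F_s|\mathcal G_{s-1}],F_{s-1})\le2L\epsilon .
$$

The speed is $E\,d(F,F')$, which proves the second inequality.

The limit formula follows by letting $\epsilon\downarrow0$ in the second inequality, and $L\to\infty$, $\eta\downarrow0$ in the first. □

### A.3. Proof of Theorem 4.2

Let $k=\lceil\epsilon^{-1/2}\rceil$. Put $u_j=f_{j/k}-f_{(j-1)/k}$, and let $V_j$ be the function of Lemma A.1 for $f_{j/k}$. Apply (A.3), with $g=f$, to each adjacent pair in both orders, and add. The triangle inequality gives

$$
2d(f_0,f_1)\le2kB(\epsilon)-\sum_{j=1}^k\int(V_j-V_{j-1})u_j\,d\mu .
$$

Summation by parts bounds the absolute value of the last sum by

$$
\frac{B(\epsilon)}{\epsilon}\Big(\|u_1\|_1+\|u_k\|_1+\sum_{j<k}\|u_{j+1}-u_j\|_1\Big)\le\frac{C\,B(\epsilon)}{\epsilon k},
$$

where $C$ depends only on the curve. Therefore $2d(f_0,f_1)\le(4+C)B(\epsilon)/\sqrt\epsilon$. □

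### A.4. Proofs of Theorem 5.1 and Corollary 5.2

Let $\xi\sim\varphi$ and $\eta>0$. We first find $\rho>0$ and a variable $Z$, independent of $\xi$ and taking finitely many values, such that

$$
d(E\varphi_{Z,\rho},\varphi)\le\eta,\qquad E\,d(\varphi_{Z,\rho},h)\ge1-\eta\quad\text{for every density }h.\tag{A.6}
$$

Start with $Z\sim\varphi$. Then $E\varphi_{Z,\rho}=\varphi*\varphi_{0,\rho}\to\varphi$ in $L^1$ as $\rho\to0$. Splitting the integral according to whether $|y-Z|\le\sqrt\rho$ gives

$$
E\int\min(\varphi_{Z,\rho},h)\,dy\le P(|\xi|>\rho^{-1/2})+\sup_yP(|Z-y|\le\sqrt\rho),
$$

which tends to zero uniformly in $h$. Choose $\rho$ so that (A.6) holds with $\eta/2$. Since $z\mapsto\varphi_{z,\rho}$ is continuous in $L^1$, a sufficiently fine rounding of $Z$ to finitely many values satisfies (A.6).

Let $Z_1,\dots,Z_L$ be independent copies of $Z$, independent of $\xi$, and put

$$
a_t=\sum_{s\le t}\rho^{s-1}Z_s,\qquad F_t=\varphi_{a_t,\rho^t},\qquad X=a_L+\rho^L\xi,\qquad\mathcal G_t=\sigma(Z_1,\dots,Z_t).
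$$

The distance $d$ is invariant under affine maps of the line. Hence (A.6) gives $d(E[F_t|\mathcal G_{t-1}],F_{t-1})\le\eta$, and so $E\,d(\pi_t,F_t)\le L\eta$. It also gives

$$
E\,d(F_t,h)\ge1-\eta\quad\text{for every }\mathcal G_{t-1}\text{-measurable density }h.\tag{A.7}
$$

We have thus an $(L,L\eta)$-chain of speed at least $1-\eta$. Taking $L$ large and then $\eta$ small in (4.1) proves Theorem 5.1.

For the corollary, use the decoy (A.5) of this chain, with $L\eta+1/(L+1)<\epsilon$. By (A.7), every map $h$ from $\mathcal F$ to densities satisfies

$$
E\,d(F,h(F'))\ge\frac{L}{L+1}(1-\eta).
$$

Identify $\varphi_{a,s}$ with the covariate pair $(a,\ln s)$. The score $C$ is then a criterion. The proof of Theorem 3.1(ii) supplies a typical pair $(\mathbf f,\mathbf f')$, with arbitrarily small tolerance, that satisfies part (ii). Typicality transfers the last display to the empirical average, simultaneously for all $h$. Choosing $L$ large and $\eta$ and the tolerance small gives part (i). □

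### A.5. Proof of Theorem 6.1

*The upper bound.* Write $\tilde f=(1-\epsilon)f+\epsilon/m$. Given $f,f'$, put

$$
W_{ff'}=\min\{\ln(\tilde f/\tilde f'),\ \ln(1/\epsilon)\},\qquad h=\frac{\tilde f'+\epsilon f}{1+\epsilon}.
$$

The values of $W_{ff'}$ lie in an interval of length $\ln(m/\epsilon^2)$, and $d(h,f')\le2\epsilon$. Where $f>0$, both terms in the minimum are at least $\ln\{(1-\epsilon)f/(\tilde f'+\epsilon f)\}$. Hence

$$
\sum_yW_{ff'}(y)f(y)\ge\mathrm{KL}(f\|h)-\ln\frac{1+\epsilon}{1-\epsilon}.
$$

Now use Lemma A.2, the bound $d(f,f')\le\tau(\mathrm{KL}(f\|h))+2\epsilon$, and the concavity of $\tau$. This proves (ii).

By Theorem 3.1(ii), $B_m(\epsilon)$ is at most the right side of (6.1) with $r_n=0$. At $\epsilon=\epsilon_m$ this bound tends to $\tau(\lambda)$.

*A fast chain.* Let $b<\tau(\lambda)$. Choose $0<q<p<1$ with $\mathrm{kl}(p,q)<\lambda$ and $p-q>b$. Put $L=\lceil1/\epsilon_m\rceil$ and $M=\lfloor m/(L+1)\rfloor$, so that $\lambda L\sim\ln M$.

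Let $X$ be uniform on $\{1,\dots,M\}$. Given $X$, let $Z_t(x)$, for $t\le L$ and $x\le M$, be independent Bernoulli variables with mean $p$ if $x=X$ and mean $q$ otherwise. Let $\mathcal G_t=\sigma(Z_1,\dots,Z_t)$, with posterior distributions $\pi_t$.

The set $A_t=\{x:Z_t(x)=1\}$ satisfies

$$
E\pi_t(A_t)=p,\qquad E\pi_{t-1}(A_t)=q+(p-q)E\pi_{t-1}(X).
$$

Therefore

$$
E\,d(\pi_t,\pi_{t-1})\ge(p-q)\{1-E\pi_{t-1}(X)\}.\tag{A.8}
$$

Let $w_t(x)$ be the likelihood ratio of $p$ to $q$ based on $Z_1(x),\dots,Z_t(x)$, and put $\bar w_t=M^{-1}\sum_xw_t(x)$. Then $\pi_t(X)=w_t(X)/(M\bar w_t)$.

The variable $\bar w_t$ is the density of the law of $(Z_1,\dots,Z_t)$ relative to the law in which all means equal $q$. Thus $P(\bar w_t\le a)\le a$ for every $a>0$.

The variable $\ln w_t(X)$ is a sum of $t\le L$ independent bounded terms with mean $\mathrm{kl}(p,q)<\lambda$. By Chebyshev's inequality there is $\gamma>0$ such that $P\{w_t(X)>M^{1-2\gamma}\}\to0$, uniformly in $t\le L$.

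Taking $a=M^{-\gamma}$ gives $\max_{t\le L}E\pi_t(X)\to0$. So (A.8) is at least $p-q-o(1)$, uniformly in $t$.

*A gross-error decoy.* Take independent copies $(X^j,\mathcal G^j,\pi^j)$ of this chain for $j=0,\dots,L$. Let $T,J$ be uniform on $\{0,\dots,L\}$, independent of each other and of the chains. All sums of indices below are taken modulo $L+1$. On the at most $m$ points $(j,x)$, define

$$
\Gamma_t(j,x)=\frac1L\,\pi^j_{t+j}(x)\,1\{t+j\ne0\},
$$

$$
F=\Gamma_T,\qquad F'=\Gamma_{T-1},\qquad Y=(J,X^J).
$$

Condition (D1) holds because $T$ is uniform and independent of everything else.

Condition on $T$, on $\mathcal G^j_{T+j}$ for the blocks with $T+j\ne0$, and on $\mathcal G^j_L$ for the remaining block. This determines $F$ and $F'$. On the former blocks the conditional distribution of $Y$ equals $LF/(L+1)$, and on the remaining block $F$ vanishes. Consequently

$$
G\ge\frac L{L+1}F\ge(1-\epsilon_m)F.\tag{A.9}
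$$

In particular the triple is an $\epsilon_m$-decoy. For large $m$,

$$
E\,d(F,F')\ge\frac1L\sum_{t=2}^LE\,d(\pi_t,\pi_{t-1})>b.
$$

Together with the upper bound, this proves (i).

*Part (iii).* Fix such an $m$ and apply Lemma A.3(b) to this decoy. Choose $b'$ with $b<b'<E\,d(F,F')$. For large $n$, the event $\bar d(\mathbf F,\mathbf F')>b'$ has probability at least $2/3$. Hence it contains a realization $(\mathbf f,\mathbf f')$ given which the conclusion of Lemma A.3(b) has probability at least $1-3/n$. Given this realization, the $Y_i$ are independent, and by (A.9) they have the form (6.2).

Let $\mathcal M$ consist of $\mathbf f$ and the Hamming ball of radius $\sqrt{2n\ln n}$ about $\mathbf f'$ in $\mathcal F_0^n$. For large $n$ we have $\ln|\mathcal M|\le n^{2/3}$, and every member of the ball has error greater than $b$. With probability at least $1-3/n$ the ball contains a minimizer. □

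### A.6. Proof of Theorem 6.2

*Part (i).* Write $K_\alpha=K'K''$ for the two factors in its definition. With the loss (2.2), the function $W_{ff'}=V(f',\cdot)-V(f,\cdot)$ takes values in an interval of length $2(1+1/\alpha)K'$.

Put $u_s=f'+s(f-f')$. Apply Taylor's formula to $u\mapsto u^{1+\alpha}/\alpha$, and then the Cauchy-Schwarz inequality:

$$
\int W_{ff'}f\,d\mu=(1+\alpha)\int_0^1(1-s)\int_{f\ne f'}(f-f')^2u_s^{\alpha-1}\,d\mu\,ds\ge\frac{2(1+\alpha)}{K''}\,d(f,f')^2 .
$$

Lemma A.2 and Jensen's inequality prove (i).

*Upper bounds in part (ii).* By (i) and Theorem 3.1(ii), it suffices to bound $K_\alpha/\alpha$.

For $m$ categories, $K_\alpha\le m^\alpha$, so $K_\alpha/\alpha\le3\ln m$ at the stated $\alpha$.

For normal densities, $\int f^{1-\alpha}dy=(2\pi s^2)^{\alpha/2}(1-\alpha)^{-1/2}$. Since $u_s^{1-\alpha}\le f^{1-\alpha}+f'^{1-\alpha}$, we get $K_\alpha\le2e^{\alpha R}(1-\alpha)^{-1/2}\le8$ at $\alpha=1/(2+R)$.

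For the Poisson distribution with mean $\theta$, the $\mu$-density is $f(y)=\sqrt{1+y}\,e^{-\theta}\theta^y/y!$. It is at most 1 by Stirling's inequality. Put $v(y)=1+(\sqrt y-\sqrt\theta)^2$. Since $(\sqrt y-\sqrt\theta)^2\le(y-\theta)^2/\theta$, we have $\int vf\,d\mu\le2$.

Each set $\{j\le\sqrt y<j+1\}$ has $\mu$-mass at most $\sqrt5$, so $\int v^{-1}d\mu$ is bounded uniformly in $\theta$. The Cauchy-Schwarz inequality now bounds $\int f^{1/2}d\mu$, and hence $K_{1/2}$, by an absolute constant.

*Lower bounds in part (ii).* Theorem 4.2 covers the Poisson family, and the normal family with $R\le1$. In the remaining cases put $L=\lceil1/\epsilon\rceil$. Then $L\le2/\epsilon$ and $1/(L+1)<\epsilon$.

For the normal family with $R>1$, let $s_t=e^{R(1-t/L)}$ and $a_0=0$. Give $a_t$ independent increments $a_t-a_{t-1}\sim N(0,s_{t-1}^2-s_t^2)$. Let $X=a_L+\xi$ with an independent standard normal $\xi$, and let $\mathcal G_t=\sigma(a_0,\dots,a_t)$. Then $\pi_t=N(a_t,s_t^2)$. Comparing the probabilities of the half-line above $a_{t-1}$ gives

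$$
E\,d(\pi_t,\pi_{t-1})\ge E\,\Phi\Big(\frac{|a_t-a_{t-1}|}{s_t}\Big)-\frac12=\frac1\pi\arctan\sqrt{e^{2R/L}-1}\ge\frac1\pi\arctan\sqrt{\epsilon R},
$$

where $\Phi$ is the standard normal distribution function. Rounding the means to finitely many values gives chains with arbitrarily small $\eta$ and arbitrarily small loss of speed. By (4.1), $B(\epsilon)\ge(2\pi)^{-1}\arctan\sqrt{\epsilon R}$.

For $m$ categories, let $k=\lfloor\log_2m\rfloor$, $N=\lceil L/k\rceil$ and $a=N^{-1/2}$. Let $X$ consist of $k$ independent uniform signs. Observe $N$ independent noisy copies of the first sign, each correct with probability $(1+a)/2$. Then do the same for the second sign, and so on, stopping after $L$ observations. Take $F_t=\pi_t$.

Let $M_j$ be the posterior mean of the current sign after $j$ of its copies. Bayes' formula gives

$$
E\big[|M_j-M_{j-1}|\,\big|\,M_{j-1}\big]=a(1-M_{j-1}^2),\qquad E(M_j-M_{j-1})^2\le a^2 .
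$$

Since $M_j$ is a martingale, $EM_{j-1}^2\le(j-1)/N$. The corresponding step of the chain has size $|M_j-M_{j-1}|/2$, so its mean is at least $(a/2)\{1-(j-1)/N\}$. The average of this bound over any initial segment of $1,\dots,N$ is at least $a/4$.

Finally, $N\le5\max\{1,1/(\epsilon\ln m)\}$. So (4.1) gives

$$
B_m(\epsilon)\ge\frac a8\ge\frac1{18}\min\{1,\sqrt{\epsilon\ln m}\}.\qquad\square
$$
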